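\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,esint}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\BMO}{\mathrm{BMO}}
\newcommand{\Lp}{L^{p(\cdot)}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[A Helson--Szeg\H{o} theorem with variable exponent]
{A Helson--Szeg\H{o} theorem for approximate identities with variable exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Approximate identities are a basic tool in density theorems for neural networks. We describe the exponents for which this tool is available in $\Lp(\R^n)$. The classical sufficient condition, log-H\"older continuity together with Nekvinda's condition at infinity, is known not to be necessary. We show that it becomes necessary once Riesz transforms are allowed. If one approximate identity is uniformly bounded on $\Lp(\R^n)$, and in particular if the maximal operator is bounded, then $1/p=u_0+\sum_{j=1}^nR_ju_j$ modulo constants, where every $u_j$ satisfies the classical condition and the constants of $u_1,\dots,u_n$ depend only on $n$. Conversely, if $1<p_-\le p_+<\infty$ and these constants are small enough, then the maximal operator is bounded, however large the constant of $u_0$ is. As an application, we prove that for a bounded function $b$ the maximal operator is bounded on $L^{b(\cdot)+r}(\R^n)$ for large $r$ if and only if radial basis function networks of size $N$ approximate $b$ in BMO at the rate $1/\log N$.
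\end{abstract}

\maketitle

\section{Introduction}

A neural network is trained by minimizing an error, and the norm used to measure it decides which mistakes matter. A small exponent tolerates outliers, while a large one controls the worst case. When different parts of the input space call for different treatment, one is led to the Lebesgue space $\Lp$ with \emph{variable exponent}. Density theorems for neural networks in these spaces were obtained by Capel and Oc\'ariz \cite{CO} and by Izuki, Noi, Sawano and Tanaka \cite{INST}.

The latter authors treat the radial basis function networks of Park and Sandberg \cite{PS} by means of the \emph{approximate identity} $\phi_\sigma=\sigma^{-n}\phi(\cdot/\sigma)$. They also prove that a modular inequality for the operators $f\mapsto\phi_\sigma*f$ forces $p(\cdot)$ to be constant. This raises the question of which exponents allow the norm inequality
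\begin{equation}\label{eq:unif}
\sup_{\sigma>0}\|\phi_\sigma*f\|_{\Lp}\le K\|f\|_{\Lp},
\end{equation}
and which allow the convergence $\phi_\sigma*f\to f$. The convergence is quoted in \cite[Lemma 2.3]{INST} for all bounded exponents, but it can fail when $p(\cdot)$ has a jump.

For the usual kernels, \eqref{eq:unif} follows from the boundedness of the Hardy--Littlewood maximal operator $M$. About $M$, two kinds of results are known.
\begin{itemize}
\item \textbf{Sufficient conditions.} The operator $M$ is bounded if $p_->1$ and $1/p$ is locally log-H\"older continuous and satisfies Nekvinda's condition at infinity \cite{D04,CFN,Nek}. Neither regularity assumption is necessary. Lerner \cite{L05} showed that $M$ is bounded on $L^{b(\cdot)+r}$ for some constant $r$ whenever $b$ is a pointwise multiplier of BMO. This gives exponents that are discontinuous or have no limit at infinity.
\item \textbf{Tests.} Diening \cite{D05} characterized the boundedness of $M$ by averaging operators. Further necessary and sufficient conditions are given in \cite{L23,L26a,L26b,GOR}. They are nonlinear conditions to be checked on a given exponent.
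\end{itemize}
These results do not say how a general admissible exponent is built. For weights such a description is classical. By the theorem of Helson and Szeg\H{o} \cite{HS}, extended to $\R^n$ by Garnett and Jones \cite{GJ}, the logarithm of an $A_2$ weight has the form $u_0+\sum_jR_ju_j$, where the $R_j$ are the Riesz transforms, $u_0$ is bounded, and $u_1,\dots,u_n$ are bounded by a dimensional constant. The converse holds with a smaller constant.

We prove the corresponding theorem for exponents. The role of $L^\infty$ is played by the class $\cL$ of functions that satisfy the log-H\"older and Nekvinda conditions. Theorem \ref{thm:main} shows that \eqref{eq:unif} implies
\[
\frac1{p}={\rm const}+u_0+\sum_{j=1}^nR_ju_j,\qquad u_0,\dots,u_n\in\cL,\qquad \max_{1\le j\le n}\|u_j\|_{\cL}\le C(n),
\]
and that such a formula with a smaller constant implies that $M$ is bounded. Thus every admissible exponent, however irregular, is obtained from classical ones by Riesz transforms. As in \cite{GJ}, the two constants do not match, so the theorem does not replace the tests above. It does lead to three exact characterizations: of the functions $b$ for which Lerner's conclusion holds, of the perturbations that preserve admissibility, and of the same class in terms of approximation by networks.

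The closest earlier work concerns bounded domains. There, a logarithmic decay of the mean oscillation of $p(\cdot)$ is necessary for the boundedness of $M$, and it is sufficient after a large constant is added; see \cite{L05,KK}. Janson \cite{Jan} represented functions with a prescribed decay of mean oscillation by Riesz transforms of continuous functions. Together these give a local and qualitative form of the representation. They give no information at infinity, where conditions on single cubes no longer characterize admissibility. Nor do they give a bound independent of the operator norm, which is what makes the necessary and the sufficient condition comparable.

We use the theorem of Garnett and Jones in the following form.

\begin{theorem}[\cite{GJ,CJR}]\label{thm:GJ}
If $\fint_Qe^{|\beta-\beta_Q|}\le K$ for all cubes $Q$, then $\beta=U+V$, where $\|U\|_{L^\infty}$ is bounded in terms of $n$ and $K$, and $\|V\|_{\BMO}$ is bounded in terms of $n$ alone.
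\end{theorem}

Indeed, the factorization theorem gives $e^\beta=w_1/w_2$ with $A_1$ constants controlled by $n$ and $K$, and by \cite{CR} one can take $V=\log Mw_1-\log Mw_2$.

Our notation is as follows.
\begin{itemize}
\item Functions are real-valued. Cubes have sides parallel to the axes, $\ell(Q)$ is the side length of $Q$, and $f_Q=\fint_Qf$ is the average of $f$ over $Q$.
\item The letters $C$ and $c$ denote positive constants depending only on $n$. Other constants, and the meaning of ``large $t$'', may depend on the functions under consideration.
\item We fix $0\le\psi\in C^\infty_{\rm c}([-1/2,1/2]^n)$ with $\int\psi=1$ and write $\psi_s=s^{-n}\psi(\cdot/s)$.
\end{itemize}

Section \ref{s2} contains the background material. The main results are stated and proved in Section \ref{s3}.

\section{Preliminaries}\label{s2}

Section \ref{s2.1} concerns the spaces $\Lp$, Section \ref{s2.2} concerns BMO, and Section \ref{s2.3} introduces the class $\cL$.

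\subsection{Lebesgue spaces with variable exponent}\label{s2.1}

An exponent is a measurable function $p:\R^n\to[1,\infty)$. Its essential infimum and supremum are $p_-$ and $p_+$, and $p'=p/(p-1)$. The space $\Lp$ is defined by the norm
\[
\|f\|_{\Lp}=\inf\{\lambda>0:\rho(f/\lambda)\le1\},\qquad \rho(f)=\int_{\R^n}|f(x)|^{p(x)}\,{\rm d}x .
\]
We have $\|f\|_{\Lp}\le1$ if and only if $\rho(f)\le1$. H\"older's inequality holds with constant $2$ when $p_->1$, and $C_{\rm c}(\R^n)$ is dense when $p_+<\infty$; see \cite{CF}. If $1<p_-\le p_+<\infty$, we put
\[
\Gamma(p)=\max\left\{\frac{p_+^2}{p_-},\ \frac{(p')_+^2}{(p')_-}\right\}.
\]

\begin{definition}
A \emph{standard kernel} is a continuous function $\phi$ with $\int\phi=1$ and $\phi(0)>0$ such that $|\phi|$ has a bounded, integrable, radial decreasing majorant.
\end{definition}

These are the kernels of \cite[Theorem 3.14]{INST}. For them, $\sup_\sigma|\phi_\sigma*f|$ is dominated by a multiple of $Mf(x)=\sup_{Q\ni x}|f|_Q$; see \cite[Proposition 2.7]{Duo}.

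For a family $\cF$ of disjoint cubes, let $T_\cF f=\sum_{Q\in\cF}f_Q\chi_Q$.

\begin{lemma}[Theorem 8.1 in \cite{D05}]\label{lem:Diening}
Let $1<p_-\le p_+<\infty$. Then $M$ is bounded on $\Lp$ if and only if the operators $T_\cF$ are uniformly bounded on $\Lp$.
\end{lemma}

\subsection{BMO and the Riesz transforms}\label{s2.2}

We write $\|V\|_{\BMO}=\sup_Q\fint_Q|V-V_Q|$. The following facts can be found in \cite{Duo,FS}.

\begin{lemma}\label{lem:BMO}
\begin{enumerate}
\item[\rm(I)] If $\|V\|_{\BMO}\le c$, then $\fint_Qe^{|V-V_Q|}\le2$ for all cubes $Q$.
\item[\rm(II)] For $u\in L^\infty$, the function $R_ju$ is defined modulo constants and $\|R_ju\|_{\BMO}\le C\|u\|_{L^\infty}$. On $L^2\cap L^\infty$ this agrees with the definition on $L^2$.
\item[\rm(III)] If $V\in L^\infty$, $H\in L^1\cap L^2$ and $R_1H,\dots,R_nH\in L^1$, then
\[
\Big|\int VH\Big|\le C\|V\|_{\BMO}\Big(\|H\|_{L^1}+\sum_{j=1}^n\|R_jH\|_{L^1}\Big).
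\]
\end{enumerate}
\end{lemma}

\subsection{The log-H\"older and Nekvinda conditions}\label{s2.3}

\begin{definition}
The class $\cL$ consists of all functions $u$ on $\R^n$ for which there is $A>0$ such that $|u|\le A$ and, for all $t\ge1$,
\begin{align}
|u(x)-u(y)|&\le A/t\quad\text{whenever }|x-y|\le e^{-t},\label{eq:LH}\\
|\{x:|u(x)|>A/t\}|&\le e^t.\label{eq:N}
\end{align}
The infimum of such $A$ is denoted by $\|u\|_\cL$.
\end{definition}

Condition \eqref{eq:LH} is local log-H\"older continuity. For bounded $u$, condition \eqref{eq:N} holds with some $A$ if and only if $\int\varepsilon^{1/|u(x)|}\,{\rm d}x<\infty$ for some $\varepsilon\in(0,1)$, which is Nekvinda's condition. The class $\cL$ is a linear space.

Let $Y$ be the Sobolev space $W^{n+1,2}(\R^n)$, and put
\[
Y_t=\{g\in Y:\|g\|_Y\le e^t\}.
\]
Each $R_j$ is a contraction on $Y$. Moreover,
\begin{equation}\label{eq:Y}
\|g\|_{L^\infty}+\|\nabla g\|_{L^\infty}\le C\|g\|_Y,\qquad
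\|\psi_s*v\|_Y\le Cs^{-n-1}\|v\|_{L^2}\quad(0<s\le1).
\end{equation}
In particular $Y\subset\cL$.

\begin{lemma}\label{lem:L}
\begin{enumerate}
\item[\rm(I)] If $\|u\|_\cL<A$, then for all large $t$ there is $g\in Y_t$ with $\|u-g\|_{L^\infty}\le CA/t$.
\item[\rm(II)] Let $A>0$ and $B\ge1$. Suppose that $\|v_m\|_{L^\infty}\le A2^{-m}$ and $v_m\in Y_{B2^m}$ for all large $m$. Then $\|\sum_{m\ge m_0}v_m\|_\cL\le17AB$ for all large $m_0$.
\item[\rm(III)] A function $u\in L^\infty$ agrees almost everywhere with an element of $\cL$ if and only if $\dist_{L^\infty}(u,Y_t)=O(1/t)$ as $t\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(I) Let $\tau=t/(n+2)$ and $v={\rm sgn}(u)\max(|u|-A/\tau,0)$. Then $v$ satisfies \eqref{eq:LH} and $\|v\|_{L^2}\le Ae^{\tau/2}$. Take $g=\psi_s*v$ with $s=e^{-\tau}/\sqrt n$. We have $\|u-g\|_{L^\infty}\le2A/\tau$, and $\|g\|_Y\le CAe^{(n+3/2)\tau}\le e^t$ for large $t$.

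(II) The sum is bounded by $2A$. Fix $t\ge1$. The terms with $B2^m>t/4$ contribute at most $8AB/t$ in $L^\infty$. Let $h$ be the sum of the other terms. If $h\ne0$, then $t\ge2^{m_0}$ and $\|h\|_Y\le2e^{t/4}$. For large $m_0$ we therefore have $|h(x)-h(y)|\le Ce^{-3t/4}\le A/t$ when $|x-y|\le e^{-t}$, and
\[
|\{|h|>A/t\}|\le4e^{t/2}t^2/A^2\le e^t .
\]

(III) One direction is (I). For the other, apply (II) to the differences of the approximants corresponding to $t=2^{m+1}$ and $t=2^m$.
\end{proof}

\section{Main results}\label{s3}

Section \ref{s3.1} proves the representation theorem. Section \ref{s3.2} gives the exact form of Lerner's theorem, and Section \ref{s3.3} expresses it in terms of networks. Section \ref{s3.4} treats norm convergence.

\subsection{Helson--Szeg\H{o} \cite{HS} (1960) and Garnett--Jones \cite{GJ} (1978)}\label{s3.1}

\begin{definition}
For $b\in L^\infty$, let $d(b)$ be the infimum of $\max_{1\le j\le n}\|u_j\|_\cL$ over all representations
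\begin{equation}\label{eq:rep}
b=u_0+\sum_{j=1}^nR_ju_j\quad\text{modulo constants},\qquad u_0,u_1,\dots,u_n\in\cL.
\end{equation}
If there is no such representation, then $d(b)=\infty$.
\end{definition}

Note that the size of $u_0$ does not enter $d(b)$.

\begin{theorem}\label{thm:main}
There are constants $C,c>0$, depending only on $n$, such that the following hold for every exponent $p(\cdot)$.
\begin{enumerate}
\item[\rm(I)] If \eqref{eq:unif} holds for one standard kernel and some $K$, in particular if $M$ is bounded on $\Lp$, then $d(1/p)\le C$.
\item[\rm(II)] If $1<p_-\le p_+<\infty$ and $d(1/p)<c/\Gamma(p)$, then $M$ is bounded on $\Lp$. Hence \eqref{eq:unif} holds for every standard kernel.
\end{enumerate}
\end{theorem}

The case $u_1=\dots=u_n=0$ of (II) is the theorem of Diening and Nekvinda for bounded exponents. Since $d(1/2+\varepsilon b)=\varepsilon d(b)$ for $\varepsilon>0$, the theorem determines the admissible amplitude of any profile up to a dimensional factor.

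\begin{corollary}
Let $\|b\|_{L^\infty}\le1$. Let $\varepsilon(b)$ be the supremum of those $\varepsilon\in[0,1/4]$ for which $M$ is bounded on $\Lp$, where $1/p=1/2+\varepsilon b$. Then
\[
\frac{c}{1+d(b)}\le\varepsilon(b)\le\frac{C}{1+d(b)} .
\]
\end{corollary}

The idea of the proof of Theorem \ref{thm:main} is that $e^{t/p}$ satisfies the $A_2$ condition except on cubes of moderate size near exponentially few points. A smooth correction removes the exceptions. We then apply Theorem \ref{thm:GJ} for $t=2^m$ and sum over $m$. We need some notation and six lemmas.

Let $\Phi$ be one of the functions $\Phi_1(y)=|y|$ and $\Phi_2(y)=e^{|y|}$, and put
\[
\omega_\Phi(\beta,Q)=\fint_Q\Phi(\beta-\beta_Q).
\]
This quantity is convex in $\beta$, and it does not increase when $\beta$ is multiplied by a number in $[-1,1]$. Both functions satisfy $|y|\le\Phi(y)$ and $\Phi(y+y')\le(1+\Phi(y))(1+\Phi(y'))$. Consequently, for any constant $a$,
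\begin{equation}\label{eq:stable}
\fint_Q\Phi(\beta-a)\le K\ \text{ and }\ |\tilde\beta-\beta|\le K\text{ on }Q
\quad\Longrightarrow\quad\omega_\Phi(\tilde\beta,Q)\le K',
\end{equation}
where $K'$ depends only on $K$.

A \emph{packing} is a non-empty finite family $\cF$ of disjoint cubes of equal side length. We put
\[
\tau(\cF)=\Big|\log\sum_{Q\in\cF}|Q|\Big|.
\]
Below, $\ell_0$ is either $\infty$ or an integer power of $2$. Finite values are used only in Section \ref{s3.4}.

\begin{definition}\label{def:E}
Let $\gamma>0$. A function $b\in L^\infty$ belongs to $\cE(\gamma,\ell_0)$ if there is $K$ such that, for all large $t$, we can write $b=g_t+w_t$ with
\[
g_t\in Y_t,\qquad \omega_{\Phi_2}(\gamma t\,w_t,Q)\le K\quad\text{whenever }\ell(Q)\le\ell_0 .
\]
We abbreviate $\cE(\gamma)=\cE(\gamma,\infty)$.
\end{definition}

Let $b,\tilde b\in\cE(\gamma,\ell_0)$. Clearly $1-b\in\cE(\gamma,\ell_0)$. Using the decompositions at $t/2$ and the Cauchy--Schwarz inequality, we also obtain
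\begin{equation}\label{eq:rules}
a+Bb\in\cE\Big(\frac{\gamma}{2B},\ell_0\Big)\quad(a\in\R,\ B>0),\qquad b+\tilde b\in\cE\Big(\frac\gamma4,\ell_0\Big).
\end{equation}

\begin{lemma}\label{lem:count}
Let $\phi$ be a standard kernel and $0<\sigma_0\le\infty$. Suppose that the operators $\phi_\sigma*$, $0<\sigma<\sigma_0$, are uniformly bounded on $\Lp$. Then there are $K$ and $\ell_0$, with $\ell_0=\infty$ if $\sigma_0=\infty$, such that $b=1/p$ and $\Phi=\Phi_2$ satisfy
\begin{equation}\label{eq:count}
\min_{Q\in\cF}\omega_\Phi(\tau(\cF)\,b,Q)\le K\quad\text{for every packing $\cF$ of side length at most $\ell_0$.}
\end{equation}
\end{lemma}

\begin{proof}
Choose $a>0$ with $\phi\ge a$ on $[-a,a]^n$. Let $\cF$ be a packing of side length $a\sigma$, where $\sigma<\sigma_0$. For a choice of signs put $\epsilon=\sum_{Q\in\cF}\pm\chi_Q$. If $f\ge0$, the average of $\epsilon\cdot(\phi_\sigma*(\epsilon f))$ over all choices of signs is
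\[
\sum_{Q\in\cF}\chi_Q\cdot(\phi_\sigma*(f\chi_Q))\ge a^{n+1}T_\cF f .
\]
Hence $T_\cF$ has norm at most some $K_0$ independent of $\cF$.

Let $E$ be the union of the cubes and $f=|E|^{-b}\chi_E$. Then $\rho(f)=1$, so $F=T_\cF f/K_0$ satisfies $\rho(F)\le1$. We integrate the inequality
\[
F\,|E|^{b-1}=(F^p)^b(|E|^{-1})^{1-b}\le F^p+|E|^{-1}
\]
over $E$ and obtain
\[
\sum_{Q\in\cF}\frac{|Q|}{|E|}\fint_Q|E|^{-b}\fint_Q|E|^{b}\le2K_0 .
\]
Thus some $Q\in\cF$ satisfies $\fint_Qe^{\beta}\fint_Qe^{-\beta}\le2K_0$, where $\beta=\tau(\cF)b$. By Jensen's inequality $\fint_Qe^{\pm(\beta-\beta_Q)}\le2K_0$. This gives \eqref{eq:count} with $K=4K_0$.
\end{proof}

\begin{lemma}\label{lem:high}
Let $\beta\in L^\infty$ and $s>0$, and suppose that $\omega_\Phi(\beta,Q)\le K$ whenever $\ell(Q)=2s$. Let $\zeta:\R^n\to[0,1]$ be smooth with $s\|\nabla\zeta\|_{L^\infty}\|\beta\|_{L^\infty}\le1$. Then there is $K'$, depending only on $n$ and $K$, with the following properties.
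\begin{enumerate}
\item[\rm(I)] The function $\psi_s*\beta$ varies by at most $K'$ on each cube of side length $s$.
\item[\rm(II)] We have $\omega_\Phi(\zeta\cdot(\beta-\psi_s*\beta),Q)\le K'$ if $\ell(Q)\ge s$, and also if $\omega_\Phi(\beta,Q)\le K$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\ell(P)=s$, then $|\psi_s*\beta-\beta_{2P}|\le CK$ on $P$. This proves (I), and it bounds $\fint_P\Phi(\beta-\psi_s*\beta)$ in terms of $n$ and $K$. A cube $Q$ with $\ell(Q)\ge s$ can be covered by such cubes $P$ of total measure at most $2^n|Q|$. Since $0\le\zeta\le1$, assertion (II) for such $Q$ follows from \eqref{eq:stable}.

Now let $\ell(Q)<s$ and $\omega_\Phi(\beta,Q)\le K$, and fix $x_0\in Q$. On $Q$, the function $\zeta\cdot(\beta-\psi_s*\beta)$ differs from $\zeta(x_0)(\beta-\psi_s*\beta(x_0))$ by at most $CK+2\sqrt n$. We apply \eqref{eq:stable} again.
\end{proof}

The next lemma is the main step. It turns information about one cube in each packing into information about all cubes.

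\begin{lemma}\label{lem:glue}
Put $\gamma_n=1/(12n+12)$. Suppose that $b\in L^\infty$ satisfies \eqref{eq:count} with $\Phi=\Phi_1$ or $\Phi=\Phi_2$. Then there is $K'$, depending only on $n$ and $K$, such that for all large $t$ some $g\in Y_t$ satisfies
\[
\omega_\Phi(\gamma_nt\,(b-g),Q)\le K'\quad\text{whenever }\ell(Q)\le\ell_0 .
\]
In particular, $b\in\cE(\gamma_n,\ell_0)$ if $\Phi=\Phi_2$.
\end{lemma}

\begin{proof}
After a change of the parameter, it suffices to find $g\in Y_{(4n+4)t}$ with $\omega_\Phi(t(b-g)/3,Q)\le K'$. All cubes in this proof have side length at most $\ell_0$. Put
\[
\beta=tb,\qquad s_0=e^{-2t},\qquad s_1=e^{2t},\qquad s_2=e^{4t}.
\]

\emph{Step 1: the exceptional cubes.} Call a cube $Q$ \emph{bad} if $\ell(Q)$ is an integer power of $2$ and $\omega_\Phi(\beta,Q)>K$. By \eqref{eq:count}, every packing $\cF$ of bad cubes has $\tau(\cF)<t$. Applied to a single cube, this shows that bad cubes satisfy $e^{-t}<|Q|<e^t$. So at most $4t$ side lengths occur, and a packing of bad cubes has fewer than $e^{2t}$ members.

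For each side length that occurs, choose a maximal packing of bad cubes. Let $Z$ be the set of all their centers, so that $\#Z\le4te^{2t}$. Every bad cube meets a chosen cube of the same size. For large $t$ it is therefore contained in
\[
D=\{x:\dist(x,Z)<s_1\}.
\]
An arbitrary cube $Q$ lies in a cube whose side length is an integer power of $2$ not exceeding $\min(2\ell(Q),\ell_0)$. If that cube is not bad, then \eqref{eq:stable} applies. Hence there is $K_1$, depending only on $n$ and $K$, such that
\begin{equation}\label{eq:good}
\omega_\Phi(\beta,Q)\le K_1\quad\text{if }\ \ell(Q)\le2s_0,\ \text{ or }\ \ell(Q)\ge s_1,\ \text{ or }\ Q\not\subset D .
\end{equation}

\emph{Step 2: the correction.} Let $\eta$ be the convolution of $\psi_{s_2}$ with the characteristic function of $\{x:\dist(x,Z)<2ns_2\}$. Then $0\le\eta\le1$ and $\eta=1$ on $D$. Moreover $|\partial^\nu\eta|\le Cs_2^{-|\nu|}$ for $|\nu|\le n+1$, and the support of $\eta$ has measure at most $Cte^{2t}s_2^n$. Define
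\[
g=\eta\cdot(\psi_{s_0}*b-\psi_{s_1}*b).
\]
For large $t$,
\[
\|g\|_Y\le C\|b\|_{L^\infty}s_0^{-n-1}(te^{2t}s_2^n)^{1/2}\le e^{(4n+4)t}.
\]

\emph{Step 3: the remainder.} We have $t(b-g)=\beta_1+\beta_2+\beta_3$, where
\[
\beta_1=\eta\cdot(\beta-\psi_{s_0}*\beta),\qquad
\beta_2=(1-\eta)(\beta-\psi_{s_1}*\beta),\qquad
\beta_3=\psi_{s_1}*\beta .
\]
By convexity it suffices to bound each $\omega_\Phi(\beta_i,Q)$ in terms of $n$ and $K$. Note that $s_1\|\nabla\eta\|_{L^\infty}\|\beta\|_{L^\infty}\le1$ for large $t$. The bound for $\beta_1$ follows from \eqref{eq:good} and Lemma \ref{lem:high}(II) with $s=s_0$.

Suppose that $\ell_0=\infty$. By \eqref{eq:good}, Lemma \ref{lem:high} applies with $s=s_1$. If $Q\subset D$, then $\beta_2=0$ on $Q$. Otherwise \eqref{eq:good} and Lemma \ref{lem:high}(II) give the bound for $\beta_2$. For $\beta_3$ we use Lemma \ref{lem:high}(I) if $\ell(Q)\le s_1$. If $\ell(Q)>s_1$, then Jensen's inequality gives
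\[
\omega_\Phi(\beta_3,Q)\le\int\psi_{s_1}(y)\,\omega_\Phi(\beta,Q-y)\,{\rm d}y\le K_1 .
\]

Suppose finally that $\ell_0<\infty$, and fix $x_0\in Q$. Since $|\nabla\beta_3|\le Ct\|b\|_{L^\infty}/s_1$, the function $\beta_3$ varies by at most $1$ on $Q$ when $t$ is large. Likewise $\beta_2$ differs from $(1-\eta(x_0))(\beta-\beta_3(x_0))$ by at most $2$ on $Q$. Either $\beta_2=0$ on $Q$, or $Q\not\subset D$ and we conclude by \eqref{eq:good} and \eqref{eq:stable}.
\end{proof}

We also need a Fefferman--Stein decomposition with simultaneous control in $L^2$. The proof adapts Bourgain's use of the Calder\'on--Zygmund decomposition in \cite{Bou}.

\begin{lemma}\label{lem:FS}
Let $h\in L^2\cap L^\infty$. Suppose that $h=U+V$ with $\|U\|_{L^\infty}\le a$ and $\|V\|_{\BMO}\le\delta$, where $a,\delta>0$. Then $h=v_0+\sum_{j=1}^nR_jv_j$, where
\begin{equation}\label{eq:FS}
\|v_0\|_{L^\infty}\le C_0(a+\delta),\qquad\max_{1\le j\le n}\|v_j\|_{L^\infty}\le C_0\delta,\qquad\max_{0\le j\le n}\|v_j\|_{L^2}\le C_0\|h\|_{L^2},
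\end{equation}
and $C_0$ depends only on $n$.
\end{lemma}

\begin{proof}
Assume $h\ne0$. The sums $v_0+\sum R_jv_j$ subject to \eqref{eq:FS} form a convex, weakly compact subset of $L^2$. Since $(L^1+L^2)^*=L^\infty\cap L^2$ and $R_j^*=-R_j$, its support function at $f\in L^2$ is $C_0$ times the infimum of
\begin{equation}\label{eq:support}
(a+\delta)\|f_0\|_{L^1}+\delta\sum_{j=1}^n\|f_j\|_{L^1}+\|h\|_{L^2}S.
\end{equation}
The infimum is over all decompositions $f=f_0+e_0$ and $R_jf=f_j+e_j$, with $f_j\in L^1$ and $e_j\in L^2$, and over all $S>\sum_{j=0}^n\|e_j\|_{L^2}$. By the Hahn--Banach theorem, it suffices to bound $\int hf$ by $C$ times \eqref{eq:support}. This is clear if $f_0=0$.

Otherwise let $f_0=G+H$ be the Calder\'on--Zygmund decomposition at height $S^2/\|f_0\|_{L^1}$, and let $\Omega$ be the union of the dilated stopping cubes. The standard estimates \cite[Chapter 5]{Duo} read
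\[
\|G\|_{L^2}\le CS,\qquad|\Omega|^{1/2}\le\frac{C\|f_0\|_{L^1}}{S},\qquad
\|H\|_{L^1}+\int_{\R^n\setminus\Omega}|R_jH|\le C\|f_0\|_{L^1}.
\]
On $\Omega$ we use the identity $R_jH=f_j+e_j-R_j(e_0+G)$ and the Cauchy--Schwarz inequality. This yields
\[
\|R_jH\|_{L^1}\le\|f_j\|_{L^1}+C\|f_0\|_{L^1}.
\]
Now write $\int hf=\int h(G+e_0)+\int UH+\int VH$. The first term is at most $C\|h\|_{L^2}S$, and the second is at most $Ca\|f_0\|_{L^1}$. Since $V=h-U$ is bounded, Lemma \ref{lem:BMO}(III) bounds the third by $C\delta\sum_{j=0}^n\|f_j\|_{L^1}$.
\end{proof}

\begin{lemma}\label{lem:Ed}
Let $b\in L^\infty$.
\begin{enumerate}
\item[\rm(I)] If $b\in\cE(\gamma)$, then $d(b)\le C/\gamma$.
\item[\rm(II)] If $d(b)<\delta<\infty$, then $b\in\cE(c/\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(I) Write $b=g_t+w_t$ as in Definition \ref{def:E}. By Theorem \ref{thm:GJ}, $w_t=U_t+V_t$ with
\[
\|U_t\|_{L^\infty}\le\frac At,\qquad\|V_t\|_{\BMO}\le\frac{C}{\gamma t},
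\]
where $A$ does not depend on $t$. Let $t=2^m$ be large, and put
\[
h_m=g_{2t}-g_t=(U_t-U_{2t})+(V_t-V_{2t}).
\]
Then $\|h_m\|_Y\le2e^{2t}$. Lemma \ref{lem:FS} gives $h_m=v_0+\sum R_jv_j$. With $s=e^{-3t}$, define
\[
v_{0,m}=\psi_s*v_0+(h_m-\psi_s*h_m),\qquad v_{j,m}=\psi_s*v_j\quad(1\le j\le n).
\]
We still have $h_m=v_{0,m}+\sum R_jv_{j,m}$. By \eqref{eq:Y}, $\|h_m-\psi_s*h_m\|_{L^\infty}\le Ce^{-t}$, and all $v_{j,m}$ belong to $Y_{(3n+6)2^m}$ for large $m$. Moreover,
\[
\|v_{0,m}\|_{L^\infty}\le A'2^{-m},\qquad\|v_{j,m}\|_{L^\infty}\le C\gamma^{-1}2^{-m}\quad(1\le j\le n),
\]
with $A'$ independent of $m$. For large $m_0$ set
\[
u_0=g_{2^{m_0}}+\sum_{m\ge m_0}v_{0,m},\qquad u_j=\sum_{m\ge m_0}v_{j,m}\quad(1\le j\le n).
\]
Lemma \ref{lem:L}(II) shows that $u_0\in\cL$ and that $\|u_j\|_\cL\le C/\gamma$ for $j\ge1$. Since $\|w_t\|_{\BMO}\to0$, we have $b=g_{2^{m_0}}+\sum_{m\ge m_0}h_m$ in BMO. The series defining the $u_j$ converge uniformly, so \eqref{eq:rep} follows from Lemma \ref{lem:BMO}(II).

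(II) Take a representation \eqref{eq:rep} with $\|u_j\|_\cL<\delta$ for $j\ge1$. Approximate each $u_j$ by $g^j\in Y_{t/2}$ as in Lemma \ref{lem:L}(I). For large $t$, the function $g_t=g^0+\sum_{j\ge1}R_jg^j$ lies in $Y_t$. By Lemma \ref{lem:BMO}(II), $b-g_t=U+V$ with $\|U\|_{L^\infty}=O(1/t)$ and $\|V\|_{\BMO}\le C\delta/t$. It remains to apply Lemma \ref{lem:BMO}(I) and \eqref{eq:stable}.
\end{proof}

In the last lemma we pass through a sequence space with averaged exponents, a device familiar from the log-H\"older theory \cite{DHHR}.

\begin{lemma}\label{lem:suff}
Let $1<p_-\le p_+<\infty$, and suppose that $1/p\in\cE(\gamma,\ell_0)$ with $\gamma\ge4n\Gamma(p)$. Then the operators $T_\cF$ are uniformly bounded on $\Lp$ as $\cF$ runs over all families of disjoint cubes of side length at most $\ell_0$.
\end{lemma}

\begin{proof}
By monotone convergence we may assume that $\cF$ is finite. Put $b=1/p$. We claim that there is $A$, independent of $\cF$, such that for numbers $\lambda_Q\ge0$,
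\begin{equation}\label{eq:synth}
\sum_{Q\in\cF}\lambda_Q|Q|\le1\quad\Longrightarrow\quad\sum_{Q\in\cF}\int_Q\lambda_Q^{\,b_Qp(x)}\,{\rm d}x\le A .
\end{equation}
Let $\kappa=p_-/p_+$ and $\theta=\kappa/(4n)$. Then $\kappa\le b_Qp(x)\le1/\kappa$ and $\gamma\theta\ge p_+$. We discard the cubes with $\lambda_Q=0$. Rounding down costs a factor $e^{1/\kappa}$, so we may assume that $\lambda_Q=e^k$ with $k=k(Q)\in\mathbb Z$.

Fix a large $k_0$, independent of $\cF$. If $|k|\le k_0$, the integrand in \eqref{eq:synth} is at most a fixed multiple of $\lambda_Q$. If $|k|>k_0$, write $b=g+w$ as in Definition \ref{def:E} with $t=\theta|k|$. Then
\[
\lambda_Q^{\,b_Qp(x)}=\lambda_Q\,e^{kp(x)(b_Q-b(x))}
\le\lambda_Q\,e^{p_+|k||g(x)-g_Q|}\,e^{\gamma t|w(x)-w_Q|}.
\]
The part of $Q$ where $|k||g-g_Q|\le2$ therefore contributes at most $e^{2p_+}K\lambda_Q|Q|$.

If $k>k_0$, this part is all of $Q$. Indeed, $|Q|\le e^{-k}$, so $|g-g_Q|\le Ce^{(\theta-1/n)k}$ on $Q$ by \eqref{eq:Y}.

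If $k<-k_0$, the rest of $Q$ lies in $\{Mg>1/|k|\}$. This set depends only on $k$, and its measure is at most $Ck^2e^{2\theta|k|}$ because $M$ is bounded on $L^2$. The integrand is at most $e^{-\kappa|k|}$. Since the cubes are disjoint, these remaining parts contribute at most
\[
C\sum_{k<0}k^2e^{(2\theta-\kappa)|k|}<\infty
\]
in total. This proves \eqref{eq:synth}.

Put $q_Q=1/b_Q$. After enlarging $A$, we can restate \eqref{eq:synth} as
\[
\sum_{Q\in\cF}a_Q^{q_Q}|Q|\le1\quad\Longrightarrow\quad\Big\|\sum_{Q\in\cF}a_Q\chi_Q\Big\|_{\Lp}\le A\qquad(a_Q\ge0).
\]
Since $1/p'=1-b\in\cE(\gamma,\ell_0)$, the same holds for $p'(\cdot)$ and the conjugate numbers $q_Q'$.

Let $f\ge0$ with $\|f\|_{\Lp}\le1$ and $T_\cF f\ne0$. Choose $\Lambda>0$ so that $a_Q=f_Q/\Lambda$ satisfies $\sum a_Q^{q_Q}|Q|=1$. The numbers $a_Q^*=a_Q^{q_Q-1}$ satisfy $\sum(a_Q^*)^{q_Q'}|Q|=1$. By H\"older's inequality,
\[
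\Lambda=\int f\sum_{Q\in\cF}a_Q^*\chi_Q\le2A .
\]
Hence $\|T_\cF f\|_{\Lp}\le\Lambda A\le2A^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(I) Lemmas \ref{lem:count} and \ref{lem:glue} give $1/p\in\cE(\gamma_n)$. By Lemma \ref{lem:Ed}(I), $d(1/p)\le C/\gamma_n$.

(II) If $c$ is small enough, Lemma \ref{lem:Ed}(II) gives $1/p\in\cE(4n\Gamma(p))$. Lemmas \ref{lem:suff} and \ref{lem:Diening} then show that $M$ is bounded.
\end{proof}

\subsection{Lerner \cite{L05} (2005)}\label{s3.2}

If a constant may be added to the exponent, the gap between the two parts of Theorem \ref{thm:main} disappears.

\begin{definition}
For $b\in L^\infty$, let
\[
\|b\|_*=\sup_\cF\ \tau(\cF)\min_{Q\in\cF}\fint_Q|b-b_Q|,
\]
where the supremum is over all packings.
\end{definition}

Thus $\|b\|_*<\infty$ means that among any $N$ disjoint cubes of measure $v$, there is one on which the mean oscillation of $b$ is $O(1/|\log(Nv)|)$. The case $N=1$ with small $v$ is the condition known from bounded domains.

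\begin{theorem}\label{thm:Lerner}
Let $b\in L^\infty$ and let $\phi$ be a standard kernel. The following are equivalent.
\begin{enumerate}
\item[\rm(i)] There is a constant $r$ such that $p=b+r\ge1$ satisfies \eqref{eq:unif}.
\item[\rm(ii)] The operator $M$ is bounded on $L^{b(\cdot)+r}$ for all large $r$.
\item[\rm(iii)] $\|b\|_*<\infty$.
\item[\rm(iv)] The function $b$ has a representation \eqref{eq:rep}.
\item[\rm(v)] $\dist_{\BMO}(b,Y_t)=O(1/t)$ as $t\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with two observations. First, if $F$ is Lipschitz on an interval containing the range of $b$, then
\begin{equation}\label{eq:Lip}
\|F\circ b\|_*\le2\,{\rm Lip}(F)\,\|b\|_* .
\end{equation}
Second, for every $b\in L^\infty$ and $B>0$,
\begin{equation}\label{eq:starE}
\|b\|_*\le B\quad\Longrightarrow\quad b\in\cE(c/B).
\end{equation}
To see this, apply Lemma \ref{lem:glue} to $b/B$ with $\Phi=\Phi_1$ and $K=1$, and then use Lemma \ref{lem:BMO}(I) and \eqref{eq:rules}.

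Clearly (ii) implies (i). If (i) holds, then $\|1/(b+r)\|_*<\infty$ by Lemma \ref{lem:count}, and (iii) follows from \eqref{eq:Lip}.

Assume (iii), and let $p=b+r$ with $r\ge2\|b\|_{L^\infty}+4$. Then $2\le r/2\le p\le3r/2$, so $\Gamma(p)\le5r$. By \eqref{eq:Lip}, $\|1/p\|_*\le8r^{-2}\|b\|_*$. For large $r$, \eqref{eq:starE} therefore gives $1/p\in\cE(4n\Gamma(p))$. Now (ii) follows from Lemmas \ref{lem:suff} and \ref{lem:Diening}.

By Lemma \ref{lem:Ed} and Lemma \ref{lem:BMO}(I), each of (iv) and (v) says that $b\in\cE(\gamma)$ for some $\gamma>0$. This follows from (iii) by \eqref{eq:starE}. Finally, assume (iv). For small $\varepsilon>0$, Theorem \ref{thm:main}(II) applies to $1/p=1/2+\varepsilon b$, and Lemma \ref{lem:count} gives (iii).
\end{proof}

The same class describes the perturbations of every admissible exponent.

\begin{corollary}
Let $1<p_-\le p_+<\infty$, and suppose that $M$ is bounded on $\Lp$. Let $b\in L^\infty$ and $1/p_\varepsilon=1/p+\varepsilon b$. Then $M$ is bounded on $L^{p_\varepsilon(\cdot)}$ for all small $|\varepsilon|$ if and only if $\|b\|_*<\infty$.
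\end{corollary}

\begin{proof}
If $M$ is bounded for some $\varepsilon\ne0$, then $1/p$ and $1/p_\varepsilon$ both have representations \eqref{eq:rep}. Hence so does $b$, and $\|b\|_*<\infty$.

For the converse we use a theorem of Diening, published in \cite[Theorem 4.1]{KS}. It states that $1/p=\theta/p_0+(1-\theta)/p_1$, where $0<\theta<1$, $p_0\in(1,\infty)$ is constant, $1<(p_1)_-\le(p_1)_+<\infty$, and $M$ is bounded on $L^{p_1(\cdot)}$. Put $1/q=1/p_0+\varepsilon b/\theta$. For small $|\varepsilon|$, Theorems \ref{thm:Lerner} and \ref{thm:main}(II) show that $M$ is bounded on $L^{q(\cdot)}$. Since $1/p_\varepsilon=\theta/q+(1-\theta)/p_1$, the Riesz--Thorin theorem for variable exponents \cite[Section 7.1]{DHHR} shows that the operators $T_\cF$ are uniformly bounded on $L^{p_\varepsilon(\cdot)}$. We conclude by Lemma \ref{lem:Diening}.
\end{proof}

\subsection{Park--Sandberg \cite{PS} (1993)}\label{s3.3}

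In \cite{INST}, radial basis function networks approximate the elements of $\Lp$. We use them to approximate the exponent itself.

\begin{definition}
Let $\phi$ be a Schwartz function with $\int\phi=1$. The set $S_1(N)$ consists of all functions
\[
\sum_{j=1}^Na_j\,\phi\Big(\frac{x-z_j}{\sigma_j}\Big),\qquad|a_j|\le N,\quad N^{-1}\le\sigma_j\le N,\quad z_j\in\R^n .
\]
\end{definition}

The classical sufficient condition and the exact condition of Theorem \ref{thm:Lerner} correspond to the same rate of approximation, measured in two different norms.

\begin{theorem}
Let $b\in L^\infty$.
\begin{enumerate}
\item[\rm(I)] The function $b$ agrees almost everywhere with an element of $\cL$ if and only if $\dist_{L^\infty}(b,S_1(N))=O(1/\log N)$.
\item[\rm(II)] The operator $M$ is bounded on $L^{b(\cdot)+r}$ for all large $r$ if and only if $\dist_{\BMO}(b,S_1(N))=O(1/\log N)$.
\end{enumerate}
\end{theorem}

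\begin{proof}
Let $X$ be $L^\infty$ or BMO. By Lemma \ref{lem:L}(III) and Theorem \ref{thm:Lerner}, it suffices to prove that $\dist_X(b,S_1(N))=O(1/\log N)$ if and only if $\dist_X(b,Y_t)=O(1/t)$. The elements of $S_1(N)$ have norm $O(N^{n+3})$ in $Y$, which gives one direction.

For the other, we show that every $g\in Y_t$ lies within uniform distance $O(e^{-t})$ of $S_1(N)$ when $t$ is large and $N\ge e^{(4n+4)t}$. Let $\sigma=e^{-2t}$ and $h=\sigma^2$. Comparing Riemann sums with integrals, we have, uniformly in $x$,
\[
\sum_{z\in h\mathbb Z^n}h^n\phi_\sigma(x-z)=1+O(\sigma),\qquad
\sum_{z\in h\mathbb Z^n}h^n|\phi_\sigma(x-z)|\Big(1+\frac{|x-z|}\sigma\Big)=O(1).
\]
By \eqref{eq:Y}, the sum $\sum_zh^ng(z)\phi_\sigma(x-z)$ therefore differs from $g(x)$ by $O(e^t\sigma)=O(e^{-t})$. Deleting the terms with $|g(z)|\le2e^{-t}$ costs another $O(e^{-t})$. On the cube of side length $h$ centered at a remaining point $z$ we have $|g|\ge e^{-t}$. Since $\|g\|_{L^2}\le e^t$, at most $h^{-n}e^{4t}\le N$ terms remain. Their coefficients are $O(e^t)$ and $\sigma\ge1/N$, so their sum belongs to $S_1(N)$.
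\end{proof}

\subsection{Norm convergence in $\Lp$}\label{s3.4}

Convergence as $\sigma\to0$ involves only small scales, so the representation acquires a slowly varying term.

\begin{definition}
For $b\in L^\infty$, let $d_{\rm loc}(b)$ be the infimum of $d(b-a)$ over all bounded functions $a\in C^1(\R^n)$ whose first partial derivatives belong to $\cL$.
\end{definition}

\begin{theorem}
There are $C,c>0$, depending only on $n$, such that the following hold for every compactly supported standard kernel $\phi$ and every exponent with $p_+<\infty$.
\begin{enumerate}
\item[\rm(I)] If $\phi_\sigma*f\to f$ in $\Lp$ as $\sigma\to0$ for every $f\in\Lp$, then $d_{\rm loc}(1/p)\le C$.
\item[\rm(II)] If $p_->1$ and $d_{\rm loc}(1/p)<c/\Gamma(p)$, then $\phi_\sigma*f\to f$ in $\Lp$ for every $f\in\Lp$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $b=1/p$.

(I) The sets $\{f:\|\phi_\sigma*f\|_{\Lp}\le m\text{ for all }\sigma<1/m\}$, $m\in\mathbb N$, are convex and symmetric, and they cover $\Lp$. They are closed by Fatou's lemma. By Baire's theorem, the hypothesis of Lemma \ref{lem:count} holds with some finite $\sigma_0$. Lemma \ref{lem:glue} then gives $b\in\cE(\gamma_n,\ell_0)$ for some finite $\ell_0$. Write $b=g_t+w_t$ accordingly, and put $s=\ell_0/2$ and $a=\psi_s*b$. Then
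\[
b-a=(g_t-\psi_s*g_t)+(w_t-\psi_s*w_t).
\]
The first term lies in $Y_{2t}$. Lemma \ref{lem:high}(II), with $\zeta=1$ and $\beta=\gamma_ntw_t$, controls the second term on all cubes. Hence $b-a\in\cE(\gamma_n/2)$, and $d(b-a)\le C$ by Lemma \ref{lem:Ed}(I).

It remains to check that $\partial_ja=(\partial_j\psi_s)*g_t+(\partial_j\psi_s)*w_t$ belongs to $\cL$. The first term has norm $O(e^t)$ in $Y$. The second is $O(1/t)$ uniformly, because $\int\partial_j\psi_s=0$ and $w_t$ has mean oscillation $O(1/t)$ on cubes of side length $s$. So Lemma \ref{lem:L}(III) applies.

(II) Choose $a$ as in the definition with $d(b-a)<c/\Gamma(p)$. We claim that there is $A$ such that every packing $\cF$ of side length at most $1$ contains a cube $Q$ with
\[
\tau\cdot\sup_{x,y\in Q}|a(x)-a(y)|\le A,\qquad\tau=\tau(\cF).
\]
Let $v$ be the total measure of $\cF$. If $v\le e^2$, the claim holds because $a$ is Lipschitz, $\ell(Q)\le v^{1/n}$, and $v^{1/n}|\log v|$ is bounded. If $v>e^2$, then $v=e^\tau$. By \eqref{eq:N}, $|\nabla a|=O(1/\tau)$ outside a set of measure at most $ne^{\tau/2}$. This set occupies a proportion at most $ne^{-\tau/2}$ of some $Q\in\cF$. Since $\nabla a$ is bounded, Morrey's inequality gives
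\[
\sup_{x,y\in Q}|a(x)-a(y)|\le C\Big(\fint_Q|\nabla a|^{2n}\Big)^{1/(2n)}=O(1/\tau),
\]
which proves the claim.

Consequently every multiple of $a$ satisfies \eqref{eq:count} with $\Phi=\Phi_2$, $\ell_0=1$ and some $K$. By Lemma \ref{lem:glue} and \eqref{eq:rules}, $a\in\cE(\gamma,1)$ for every $\gamma>0$. If $c$ is small enough, Lemma \ref{lem:Ed}(II) and \eqref{eq:rules} now give $b\in\cE(4n\Gamma(p),1)$. Thus Lemma \ref{lem:suff} applies with $\ell_0=1$.

Let $\phi$ be supported in $[-B,B]^n$. For $y\in\{0,1,2\}^n$, let $\cF_y$ be the standard grid of cubes of side length $3B\sigma$, translated by $B\sigma y$. Then
\[
|\phi_\sigma*f|\le(3B)^n\|\phi\|_{L^\infty}\sum_yT_{\cF_y}|f|.
\]
Hence the operators $\phi_\sigma*$ are uniformly bounded on $\Lp$ for $\sigma\le1/(3B)$. If $f\in C_{\rm c}(\R^n)$, then $\phi_\sigma*f\to f$ uniformly with supports in a fixed compact set, and therefore in $\Lp$. Since $C_{\rm c}(\R^n)$ is dense, the proof is complete.
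\end{proof}

\end{document}
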